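# The Minimax Bias of Value Estimation in Fixed-Horizon Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

The guarantee that Chang, Hu, Fu, and Marcus give for their recursive Exp3 algorithm in zero-sum Markov games is a bound on its bias. We determine how far any algorithm can improve such a bound. Fix the horizon $H$, let each player have $n$ actions, and let $\epsilon$ be a fixed negative power of $n$. Consider estimators with a hard limit on the number of simulator calls and no restriction on range or variance. We show that the number of calls necessary and sufficient for bias at most $\epsilon$ on every game is

$$n^{o(1)}\,\epsilon^{-1}\min\{\sqrt n/\epsilon,\ n\}^{H}.$$

For $\epsilon\ge n^{-1/2}$, each stage of simultaneous moves therefore costs one more power of $1/\epsilon$, which does not happen in Markov decision processes. In this range the lower bound holds even for deterministic games and for quantum algorithms. In particular, approximating the value of an $n\times n$ matrix game takes $n^{1/2-o(1)}/\epsilon^{2}$ quantum queries. The matching estimator comes from an integral formula for the equilibrium of a randomly perturbed game. Its variance may be very large.

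**Index Terms**

Markov game, sample average approximation, bias, approximate degree, query complexity

## I. INTRODUCTION

Consider a two-person zero-sum Markov game with horizon $H$, an arbitrary state space, and action set $[n]=\{1,\dots,n\}$ for each player. At state $x$, the actions $a,b$ and a random number $w\sim U(0,1)$ produce a reward $R(x,a,b,w)\in[0,1/H]$ and a next state $f(x,a,b,w)$. Write $\operatorname{val}$ for the mixed-strategy value of a matrix game in which the row player maximizes. The values with $i$ stages to go satisfy $V_0=0$ and

$$V_{i}(x)=\operatorname{val}\Big(E_w\big[R(x,a,b,w)+V_{i-1}(f(x,a,b,w))\big]\Big)_{a,b\in[n]} .$$

The task is to estimate $V_H(x_0)$. A *$J$-scenario game* is one in which $R$ and $f$ depend on $w$ only through $\lceil Jw\rceil$. Sample average approximation (SAA) produces games of this kind, and $J=1$ gives deterministic games.

A simulator call at $(x,a,b,w)$ returns $R$ and $f$. An *$N$-call estimator* is a randomized adaptive algorithm that never makes more than $N$ calls and has an integrable real output $\hat V$. It chooses all four arguments of each call, so common random numbers are allowed. Its *bias* on a game is $|E\hat V-V_H(x_0)|$.

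Chang *et al.* [6] run two copies of Exp3 against each other for $T$ rounds at every sampled state. Their Theorem 4.1 bounds the bias of the resulting algorithm, RExp3MG, by $O(H\sqrt{n\ln n/T})$ on every SAA game. The algorithm makes about $(JT)^H$ calls.

The usual testing arguments do not tell us how good this is. They show that an estimate cannot be accurate with high probability. But bias can be reduced far below the typical error, by extrapolation or by large corrections applied with small probability.

In this paper we find the limit of all such methods. Throughout, put

$$\kappa=\min\{n,\epsilon^{-2}\}.$$

Fix $H$ and $\delta>0$, and let $n$ be large. Theorem 3.1 shows that bias $\epsilon$ on all $J$-scenario games requires

$$N\ \ge\ \frac{c\,\kappa^{-\delta}}{\sqrt{\ln n}}\cdot\frac{(n\kappa)^{H/2}}{\epsilon}\tag{1}$$

calls, provided that

$$\max\{(nJ)^{-1/2},\,e^{-\sqrt n}\}\le\epsilon\le 1/\ln n.\tag{2}$$

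Theorem 4.1 shows that $(n\kappa)^{H/2}/\epsilon$ calls, times a power of $\ln(en/\epsilon)$, suffice for all games. When $N$ is a fixed power of $n$, the least worst-case bias is consequently, up to a factor $n^{o(1)}$,

$$\begin{cases}\big(n^{H/2}/N\big)^{1/(H+1)}, & n^{H/2}<N\le n^{H+1/2},\\[2pt] n^H/N, & N\ge n^{H+1/2}.\end{cases}\tag{3}$$

For a matrix game with exact entries and $\sqrt n<T<n^{3/2}$, the rate $\sqrt{n/T}$ of [6] can thus be improved to $n^{1/4}/\sqrt T$, and essentially no further. For longer horizons, the exponent of $N$ in the first regime falls to $1/(H+1)$. This is caused by simultaneous moves: for Markov decision processes (MDPs), our estimator has bias $n^{H/2}/N$ up to logarithmic factors.

The lower bound rests on a matrix game that decodes a bit shared among almost $\kappa$ continuation values. The gap between its two possible values is almost as large as the gap in those continuation values. The game can therefore be repeated at every stage, multiplying the cost each time while hardly shrinking the gap. The upper bound serves to show that (1) is nearly sharp. We do not propose it as a practical algorithm.

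Section II constructs the one-stage game. Section III applies it recursively and proves the lower bound. Section IV gives the matching estimator, and Section V lists what remains open.

## II. A MATRIX GAME THAT DECODES A SHARED BIT

### A. Background

We use a standard way of sharing a bit by means of a linear code. See [3] for the connection between secret sharing and polynomial degree.

*Lemma 2.1:* Let $h$ be a positive multiple of 16. There are sets $C_{+1},C_{-1}\subset\{\pm1\}^h$ at Hamming distance at least $h/16$ from each other, such that a uniform element of either set is uniform on any $h/16$ coordinates.

*Proof:* Work over $\mathbb F_2$. A Hamming ball of radius $h/16$ has at most $2^{0.34h}$ points. Let $C=\{(u,Gu)\}$, where $G$ is a uniformly random $h/2\times h/2$ matrix. The dual code is $\{(G^\top v,v)\}$, and it contains a given nonzero word with probability at most $2^{-h/2}$. Hence, for some $G$, the dual has no nonzero word of weight at most $h/16$. Every coset of $C$ is then uniform on any $h/16$ coordinates.

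The balls of radius $h/16$ around the $2^{h/2}$ codewords do not cover $\mathbb F_2^h$. Take $C$ and the coset of an uncovered point. ■

Take the complete $h$-ary tree of depth $D\ge1$, with root $r$. The children of node $v$ are $v1,\dots,vh$. Put

$$K=h^D,\qquad \omega=16^D,\qquad W=1+\sum_{t=0}^D16^t\le2\omega .$$

The tree has $K$ leaves and at most $2K$ nodes. A labeling $s$ of the nodes by signs is *consistent* if $(s_{v1},\dots,s_{vh})\in C_{s_v}$ at every internal node. A *random labeling* with a given root label is generated downward, drawing each such vector uniformly from $C_{s_v}$.

*Lemma 2.2:* Label any number of trees randomly and independently, given their root labels. The conditional expectation of a polynomial of degree $d$ in the leaf labels is a polynomial of degree at most $d\omega/K$ in the root labels.

*Proof:* Consider a multilinear monomial in the labels of one level, and condition on the level above. The expectation factors over the parents. The factor of parent $v$ is affine in $s_v$, and it is constant unless the monomial contains more than $h/16$ children of $v$. So each level multiplies the degree by at most $16/h$. ■

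### B. The decoding game

Suppose $n\ge2^{h+1}K$ and $0<\alpha\le(2K)^{-1/2}$. Let $m=\lfloor n/(4K)\rfloor$, and let $k$ be the largest power of two with $2k\le n$. Since $k\ge2K$, we may identify the nodes with distinct coordinates of $\mathbb R^k$.

Give each column $b$ a vector $\chi_b\in\{\pm1\}^k$. The first $k$ vectors are the rows of a Hadamard matrix, the next $k$ are their negatives, and the rest are arbitrary. Then every $y$ with $\|y\|_2\le1$ can be written as

$$y=\sum_bq_b\chi_b\quad\text{for a mixed action $q$ with }\|q\|_2\le2/\sqrt k.\tag{4}$$

To see this, expand $y=\sum_{b\le k}c_b\chi_b$. Orthogonality gives $\|c\|_2\le k^{-1/2}$, and so $\|c\|_1\le1$. Put mass $|c_b|$ on $\operatorname{sign}(c_b)\chi_b$, and spread the remaining mass evenly over the first $2k$ columns.

Each row is specified by an affine function of $y\in\mathbb R^k$. Its entry in column $b$ is that function evaluated at $\chi_b$.

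- The *root row* is $\alpha+y_r$.
- For each internal node $v$, sign $\sigma$, and $c\in C_\sigma$, the *gate row* $(v,\sigma,c)$ is
$$(\alpha-\sigma y_v)-\frac{16}{h}\sum_{j=1}^h(\alpha-c_jy_{vj}).$$
- For each leaf $v$, sign $\sigma$, and $j\in[m]$, the *leaf row* $a=(v,\sigma,j)$ is $-\alpha-\sigma y_v+z_a$. The number $z_a$ is an input to the game.
- All other rows are zero.

There are at most $n/2$ leaf rows and at most $2^hK/15$ gate rows. A zero row therefore exists, and the value is nonnegative. When $z=0$, all entries lie in $[-34,34]$.

### C. Analysis of the decoding game

*Lemma 2.3:* Let $s$ be a consistent labeling, and put $\gamma=2\alpha/W$.

1. Suppose $z_{(v,\sigma,j)}\le2\alpha\,1\{\sigma=s_v\}$ for all leaf rows. Then some mixed action $q$ with $\|q\|_2\le2/\sqrt k$ holds every row to at most $\gamma\,1\{s_r=1\}$.
2. Suppose $s_r=1$ and every leaf $v$ has a row $a(v)=(v,s_v,j)$ with $z_{a(v)}\ge2\alpha$. Then some mixed action $p$ earns at least $\gamma$ against every column. It puts mass at most $1/K$ on each $a(v)$ and none on the other leaf rows.

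*Proof:* For part 1, put $\gamma'=\gamma\,1\{s_r=1\}$, $e_D=\gamma'$, and $e_t=\gamma'+16e_{t+1}$ for $t<D$. Then $0\le e_t\le e_0=(W-1)\gamma'\le2\alpha$. Set $y_v=s_v(\alpha-e_t)$ at nodes of depth $t$, and set the other coordinates to zero. Since $\|y\|_2\le\alpha\sqrt{2K}\le1$, (4) supplies $q$. The payoff of each row against $q$ is its affine function at $y$.

The root row pays $2\alpha-e_0=\gamma$ if $s_r=1$, and zero otherwise. A leaf row pays at most $e_D=\gamma'$ if $\sigma=s_v$, and at most $-e_D$ otherwise.

Now take a gate row $(v,\sigma,c)$ at depth $t$, and write $e=e_{t+1}\le\alpha$. If $c$ differs from the labels of the children in $u$ places, the row pays

$$(\alpha-\sigma y_v)-16e-\frac{16u}{h}(2\alpha-2e).$$

If $\sigma=s_v$, this is at most $e_t-16e=\gamma'$. Otherwise $u\ge h/16$ by Lemma 2.1, and the payoff is at most $(2\alpha-e_t)-16e-(2\alpha-2e)\le0$.

For part 2, fix any $y$ and put $u_v=\alpha-s_vy_v$. The root row pays $2\alpha-u_r$. The gate row at $v$ that agrees with $s$ pays $u_v-(16/h)\sum_ju_{vj}$. Row $a(v)$ pays at least $u_v$.

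Give the root row weight 1, and give the selected gate or leaf row at each node of depth $t$ weight $(16/h)^t$. All the $u_v$ cancel, so the weighted sum is at least $2\alpha$. The weights add up to $W$, and dividing by $W$ gives $p$. Each $a(v)$ has mass $\omega/(KW)\le1/K$. ■

The bounds on the sizes of $p$ and $q$ will let us add independent noise to every entry of the leaf rows. This is what makes the lower bound apply to deterministic games.

## III. RECURSIVE EXTENSION AND THE LOWER BOUND

### A. Background

Suppose a family of games is indexed by a finite vector $Y$ of signs, and each call reveals at most one sign. For fixed internal randomness, an $N$-call estimator is a decision tree of depth at most $N$. Its expected output is therefore a multilinear polynomial in $Y$ of degree at most $N$.

We will repeatedly use two facts about a multilinear polynomial. Its expectation under independent inputs is its value at their means. Also, a bound on it at the vertices of a cube holds on the whole cube.

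The next lemma is a multivariate form of the classical inequalities of Bernstein and Markov. Its bounds do not depend on the number of variables.

*Lemma 3.1:* Let $P$ be a polynomial of degree $d$ on $\mathbb R^\nu$, let $0<\eta\le1$, and let $\Lambda$ be a positive integer.

1. If $|P|\le B$ on $[-1,1]^\nu$, then $P$ is within $B2^{-\Lambda}$ on $[-\eta,\eta]^\nu$ of a polynomial of degree at most $6d\eta+\Lambda$.
2. If $|P|\le B$ on $[0,1]^\nu$, then $P$ is within $B2^{-\Lambda}$ on $[0,\eta]^\nu$ of a polynomial of degree at most $6d\sqrt\eta+\Lambda$.

*Proof:* Assume $d\ge1$, and let $P^{[j]}$ be the homogeneous part of degree $j$. For $y\in[-1,1]^\nu$, the polynomial $t\mapsto P(ty)$ is bounded by $B$ on $[-1,1]$. Bernstein's growth inequality then gives, for complex $t$,

$$|P(ty)|\le B\big(|t|+\sqrt{1+|t|^2}\big)^d\le Be^{d|t|}.$$

Cauchy's estimate on the circle $|t|=j/d$ yields $|P^{[j]}(y)|\le B(ed/j)^j$. On $[-\eta,\eta]^\nu$ we thus have $|P^{[j]}|\le B2^{-j}$ whenever $j\ge6d\eta$. Dropping the parts with $j>6d\eta+\Lambda$ proves part 1.

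For part 2, apply the same truncation to $P(y_1^2,\dots,y_\nu^2)$, with $\sqrt\eta$ in place of $\eta$. ■

### B. The recursive game

In this section, $c$ and $C$ denote positive constants that depend only on $H$ and $\delta$. We assume (2) and take $n$ large. Then $\kappa\ge\ln^2n$ is also large.

We build games with rewards in $[-34,34]$. Applying $R\mapsto(R+34)/(68H)$ at every stage restores the required range. The permitted bias in the new units is $\epsilon'=68H\epsilon$.

Choose $h$ so large that

$$\beta:=\frac{\ln16}{\ln h}\le\min\Big\{\frac{\delta}{5H^2},\frac1{16H}\Big\}.$$

Note that $\omega=K^\beta$. Let $D$ be the largest integer with $K\omega^{2H}\le\kappa/(1360H2^H)^2$. Then

$$c\kappa^{1-2\beta H}\le K\le\kappa,\qquad \omega\le\kappa^\beta,\qquad n/K\ge K^{2\beta H}.\tag{5}$$

Define

$$\gamma_i=20\epsilon'W^{H-i}\quad(0\le i\le H),\qquad \rho=\sqrt{\frac{K}{\kappa\ln n}},\qquad \eta=\frac{2\ln(2K)}m,\qquad \eta_0=\frac{\gamma_0}\rho .$$

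The choice of $D$ gives $\gamma_0^2K\le\epsilon^2\kappa\le1$. For large $n$, (5) gives $n\ge2^{h+1}K$, $\rho\le1$, and

$$\eta\le\frac{16K\ln(2K)}n\le1,\qquad \eta_0\le C\epsilon\,\kappa^{2\beta H}\sqrt{\ln n}\le1.\tag{6}$$

The last inequality uses $\kappa^{2\beta H}\le\epsilon^{-1/4}$ and $\epsilon\le1/\ln n$.

*States and rewards.* The states form a tree of height $H$ with root $x_0$, together with an absorbing state of reward zero. At a state of height $i\ge1$, the reward matrix is the decoding game with $\alpha=\gamma_{i-1}/2$ and $z=0$. Each leaf row leads to its own child state, of height $i-1$, whatever the column. All other rows lead to the absorbing state. The values of the children thus act as the inputs $z_a$.

At a state $x$ of height 1, add $\rho Y_{x,a,b,j}$ to the reward of leaf row $a$, column $b$, and scenario $j$, where $Y_{x,a,b,j}\in\{\pm1\}$. Every $Y$ defines a valid $J$-scenario game, and nothing else in the game is unknown.

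*The distribution of $Y$.* Each state $x$ of the tree carries a hidden bit $o(x)\in\{0,1\}$. Given $o(x_0)$, generate the remaining variables downward.

- At a state $x$ of positive height, draw a random labeling $s$ with $s_r=2o(x)-1$. Independently for each leaf row $(v,\sigma,j)$, give its child the bit 1 with probability $\eta(1+\sigma s_v)/2$.
- If leaf row $a$ of a height-1 state $x$ has child $x'$, draw the signs $Y_{x,a,b,j}$ independently with mean $\eta_0\,o(x')$.

### C. Analysis of the recursive game

*Lemma 3.2:* $E[V_H(x_0)\mid o(x_0)=1]-E[V_H(x_0)\mid o(x_0)=0]\ge8\epsilon'$.

*Proof:* Call a state of height 0 *successful* if its bit is 1. Call a higher state successful if its bit is 1 and, for every leaf $v$, one of the rows $(v,s_v,j)$ has a successful child. A state with bit 1 is successful with probability at least $1/2$. This follows by induction, since its failure probability is at most $K(1-\eta/2)^m\le1/2$.

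Condition on all bits and labels. At a state of height 1, the payoff matrix averaged over scenarios has as its mean the decoding game with inputs $\gamma_0\,o(x')$. Take $q$ from part 1 of Lemma 2.3. If the state is successful, also take $p$ from part 2.

Consider the deviations from their means of the payoffs of all rows against $q$, and of $p$ against all columns. Let $\xi$ be their largest absolute value over all states of height 1. There are at most $2n^H$ deviations. Each is a weighted sum of independent centered variables with range $2\rho$, and its squared weights add up to at most

$$\frac{\max\{4/k,\,1/K\}}J\le\frac2{KJ}.$$

Hoeffding's lemma and the usual bound on a maximum of sub-Gaussian variables give

$$E\xi\le2\rho\sqrt{\frac{\ln(4n^H)}{KJ}}\le2\sqrt{\frac{2H}{\kappa J}}\le\epsilon'.$$

The last step uses $\kappa J\epsilon^2\ge1$, which follows from (2).

We claim that every state $x$ of height $i\ge1$ satisfies

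$$\gamma_i\,1\{x\text{ successful}\}-\xi\ \le\ V_i(x)\ \le\ \gamma_i\,o(x)+\xi .$$

For $i=1$, use $q$, $p$, and the zero row. For $i>1$, note that the value of the decoding game is nondecreasing in $z$, and moves by at most $\xi$ when all inputs move by at most $\xi$. Apply Lemma 2.3 with inputs $\gamma_{i-1}o(x')$ for the upper bound, and with inputs $\gamma_{i-1}1\{x'\text{ successful}\}$ for the lower bound. At an unsuccessful state the zero row suffices. Since $\gamma_{i-1}/W=\gamma_i$, the claim follows.

At the root, the difference of the conditional expectations is at least $\gamma_H/2-2\epsilon'=8\epsilon'$. ■

*Theorem 3.1:* For every $H\ge1$ and $\delta>0$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $J\ge1$, and let $\epsilon$ satisfy (2). If an $N$-call estimator has bias at most $\epsilon$ on every $J$-scenario game of horizon $H$, then

$$N\ge\frac{c\,\kappa^{-\delta}(n\kappa)^{H/2}}{\epsilon\sqrt{\ln n}} .$$

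*Proof:* Let $P(Y)$ be the expected output in the units of Section III-B. It is multilinear of degree at most $N$, and it is within $\epsilon'$ of the value for every $Y$. In particular $|P|\le B:=35H$ on the cube. These are the only properties of the estimator that we use.

Let $\Lambda$ be the least integer with $2B(H+1)2^{-\Lambda}\le\epsilon'$. By (2), $\ln(1/\epsilon)\le\sqrt\kappa$, so $\Lambda\le C\sqrt\kappa$. By (5), $K/\omega\ge c\kappa^{3/4}$. For large $n$ we therefore have

$$K/\omega\ge24\Lambda.\tag{7}$$

Let $F_i$ be the conditional expectation of $P(Y)$ given the bits at height $i$. We construct multilinear polynomials $P_i$ in those bits, of degrees $d_i$, such that

$$|F_i-P_i|\le2B(i+1)2^{-\Lambda},\qquad d_0\le6N\eta_0+\Lambda,\qquad d_{i+1}\le\frac\omega K\big(6d_i\sqrt\eta+\Lambda\big).\tag{8}$$

The function $F_0$ is $P$ evaluated at the means $\eta_0o(x')$. Part 1 of Lemma 3.1, followed by multilinearization, gives $P_0$.

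Suppose $P_i$ has been constructed. It is bounded by $2B$ on the unit cube. Its expectation given the labelings at height $i+1$ is its value at the means $\eta(1+\sigma s_v)/2\in[0,\eta]$. By part 2 of Lemma 3.1, this is within $2B2^{-\Lambda}$ of a polynomial of degree at most $6d_i\sqrt\eta+\Lambda$ in the leaf labels. Average that polynomial over the labelings, given the bits at height $i+1$, and call the result $P_{i+1}$. Lemma 2.2 and the tower property give (8).

By Lemma 3.2 and the bias assumption, $F_H(1)-F_H(0)\ge6\epsilon'$. Hence $P_H(1)-P_H(0)\ge4\epsilon'$, and so $d_H\ge1$. Whenever $d_{i+1}\ge1$, (7) and (8) imply

$$d_i\ge\frac{K}{12\omega\sqrt\eta}\,d_{i+1}\ge2\Lambda .$$

Iterating down to $i=0$ and using (6), we obtain

$$N\ge\frac{d_0}{12\eta_0}\ge\frac1{12\eta_0}\left(\frac{\sqrt{nK}}{48\,\omega\sqrt{\ln(2K)}}\right)^{H}.$$

Finally, use (5), (6), and $(\ln2K)^{H/2}\le C\kappa^\beta$. The right side is at least

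$$c\,\kappa^{-\beta(H^2+3H+1)}\,\frac{(n\kappa)^{H/2}}{\epsilon\sqrt{\ln n}},$$

and $\beta(H^2+3H+1)\le5\beta H^2\le\delta$. ■

*Corollary 3.1:* Fix $H$ and $\delta>0$. Let $n$ be large and $n^{-1/2}\le\epsilon\le1/(2\ln n)$. Suppose a quantum algorithm with coherent access to $R$ and $f$ estimates the value of every deterministic game within $\epsilon$, with probability at least $2/3$. Then it makes at least

$$c\,n^{H/2}\epsilon^{-(H+1)+\delta}/\sqrt{\ln n}$$

queries in the worst case.

*Proof:* Let the algorithm make $Q$ queries. Take the median of $O(\ln(1/\epsilon))$ runs and clip it to $[0,1]$. The result has bias at most $2\epsilon$. On our family, the entries of the oracle unitary are affine in $Y$. The expected output is therefore a polynomial in $Y$ of degree $O(Q\ln(1/\epsilon))$, as in [2]. Apply the proof of Theorem 3.1 with $J=1$, accuracy $2\epsilon$, and $\delta/4$ in place of $\delta$. ■

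### D. Related work

Grigoriadis and Khachiyan [10] solve a matrix game to accuracy $\epsilon$ with $\tilde O(n/\epsilon^2)$ entry queries. Clarkson *et al.* [7] prove a lower bound of this order when one player ranges over a Euclidean ball. Fearnley and Savani [8] prove that finding a $1/(6n)$-equilibrium takes $\Omega(n^2)$ queries. These lower bounds concern answers that are correct with high probability, and they do not constrain the bias of an unbounded estimator. The link between bias correction and polynomial approximation is classical; see [11].

For quantum algorithms, Bouland *et al.* [4] solve matrix games in time $\tilde O(\sqrt n\,\epsilon^{-5/2}+\epsilon^{-3})$. The standard lower bound is $\Omega(\sqrt n)$ at constant accuracy. Recent work [17], [19] obtains bounds that depend on $\epsilon$ by applying the adversary method to games with one marked row or block. Adversary bounds do not in general bound polynomial degree. We know of no earlier lower bound for the value of a matrix game that exceeds $\sqrt n/\epsilon$ in the range of Corollary 3.1, either for quantum queries or for bias. Raat *et al.* [16] study quantum evaluation of turn-based games with chance moves, and their lower bound has a single factor $1/\epsilon$.

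Van Apeldoorn *et al.* [1] earlier obtained quantum lower bounds by embedding a composed Boolean function in a linear program. Our embedding differs in that it nearly preserves the gap and tolerates noise in every entry of the leaf rows.

## IV. A MATCHING ESTIMATOR

### A. Background

We first write the value of a matrix game, up to a small error, as an integral of smooth functions. Let $n\ge2$ and $0<\epsilon\le1$. Put

$$L=\ln\frac{en}\epsilon,\qquad\tau=\frac\epsilon{100L},\qquad t=\Big\lceil\frac{72\ln(4n)}{\tau^2}\Big\rceil,\qquad s_0=\min\Big\{n,\Big\lceil8t\ln n+8\ln\frac{100}\epsilon\Big\rceil\Big\}.$$

Then $s_0=O(\kappa L^4)$. Let $\Phi(z)=\exp(-e^{-z/\tau})$ be the Gumbel distribution function, and let $\varphi=\Phi'$. For $I,I'\subset[n]$ of equal size, define

$$\Psi_I(z,u)=\prod_{a\in I}\varphi(u-z_a)\prod_{a\notin I}\Phi(u-z_a),\qquad \Delta_{I,I'}(M)=\det\begin{pmatrix}M_{I,I'}&\mathbf 1\\ \mathbf 1^\top&0\end{pmatrix},$$

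and

$$S(M)=\sum_{1\le|I|=|I'|\le s_0}\Delta_{I,I'}(M)^2\int (p^\top Mq)\,\Psi_I(Mq,u)\,\Psi_{I'}(-M^\top p,u')\,dp\,dq\,du\,du'.\tag{9}$$

Here $u,u'\in[-7,7]$, and $p,q$ range over the simplices on $I,I'$. Each simplex carries Lebesgue measure in all but one of its coordinates. A one-point simplex has mass one.

*Lemma 4.1:* If $M\in[-6,6]^{n\times n}$, then $|S(M)-\operatorname{val}M|\le\epsilon/3$.

*Proof:* Let $G_a,G'_b$ be independent with distribution function $\Phi$, and consider the game with entries $M_{ab}+G_a-G'_b$. A pair $(p,q)$ with supports $I,I'$ is an equilibrium exactly when, for some $u,u'$,

$$Mq+G\le u\mathbf 1,\qquad -M^\top p+G'\le u'\mathbf 1,\tag{10}$$

with equality on $I$ and on $I'$, respectively.

*Uniqueness.* The equalities put $G_I$ in the image of the affine map $(q,u)\mapsto u\mathbf 1-M_{I,I'}q$. Its domain, on which $\sum_bq_b=1$, has dimension $|I'|$. Unless the map is onto, this event has probability zero. The same holds for the map that gives $G'_{I'}$.

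Almost surely, then, every equilibrium has $|I|=|I'|$, and both of its maps are bijections. Each map has Jacobian $|\Delta_{I,I'}|$, which must be nonzero. Every equilibrium is determined by its supports, so there are finitely many. The set of equilibria is convex and nonempty, so there is exactly one.

*The integral.* For each pair of supports, change variables from $(G_I,G'_{I'})$ to $(q,u,p,u')$. Integrating the other perturbations over the inequalities (10) gives

$$S(M)=E\big[p^\top Mq\cdot1\{|I|\le s_0,\ |u|\le7,\ |u'|\le7\}\big].\tag{11}$$

*Sparsity.* Fix $z\in\mathbb R^n$. The variables $X_a=e^{-(z_a+G_a)/\tau}$ are independent exponentials. Let $\lambda$ be the sum of their rates. The number $z_a+G_a$ is within $2\tau$ of the maximum exactly when $X_a\le e^2X_{\min}$.

Condition on $X_{\min}$ and its index. By memorylessness, the number of other such indices is stochastically dominated by a Poisson variable with mean $(e^2-1)\lambda X_{\min}$. Since $\lambda X_{\min}$ is a standard exponential, this mixture is geometric. The probability that more than $s$ indices are within $2\tau$ of the maximum is therefore at most $(1-e^{-2})^s\le e^{-s/8}$.

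By Hoeffding's inequality, every mixed action $q$ has an approximation $\tilde q$ that is an average of $t$ pure actions and satisfies $\|Mq-M\tilde q\|_\infty\le\tau$. For the equilibrium $q$, all rows in $I$ are within $2\tau$ of the maximum of $M\tilde q+G$. There are at most $n^t$ possible $\tilde q$. If $s_0<n$, a union bound gives

$$\Pr(|I|>s_0)\le n^te^{-s_0/8}\le\epsilon/100.$$

If $s_0=n$, this probability is zero.

*The error.* Let $\Gamma$ be the largest absolute value of the $2n$ perturbations. We have $\Pr(\Gamma>\tau y)\le4ne^{-y}$ for $y\ge0$, so $E\Gamma\le\tau\ln(4en)\le\epsilon/50$. The perturbation moves each entry by at most $2\Gamma$, so $|p^\top Mq-\operatorname{val}M|\le4\Gamma$. If $\Gamma\le1$, then $|u|,|u'|\le7$. By (11) and Markov's inequality, the total error is at most

$$\frac{4\epsilon}{50}+6\Big(\frac\epsilon{50}+\frac\epsilon{100}\Big)<\frac\epsilon3. \qquad\blacksquare$$

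### B. A polynomial for one stage

In the recursion, fine corrections to the matrix entries will be expensive to estimate. We therefore need a polynomial that uses them sparingly.

Let $\ell=\lceil\log_2(2/\epsilon)\rceil$. For matrices $Z^0,\dots,Z^\ell$ with entries in $[-1,1]$, put

$$M(Z)=3\sum_{l=0}^\ell2^{-l}Z^l .$$

The *weighted degree* of a polynomial in $Z$ counts each factor $Z^l_{ab}$ with weight $2^l$.

*Lemma 4.2:* There is a polynomial of weighted degree $O(\epsilon^{-1}\sqrt{n\kappa}\,L^7)$ that is within $\epsilon/2$ of $\operatorname{val}M(Z)$ for all such $Z$. The implied constant is absolute.

*Proof:* By Lemma 4.1, it suffices to approximate (9) within $\epsilon/6$. The factor $\Delta_{I,I'}^2\,p^\top Mq$ is already a polynomial, of weighted degree $O(s_0/\epsilon)$. The number of terms, the volumes of the domains, this factor, and the functions $\Psi$ are all bounded by $e^{O(s_0L)}$. It is therefore enough to approximate each $\Psi$ uniformly within $e^{-C_1s_0L}$, for a large absolute constant $C_1$. We treat $\Psi_I(Mq,u)$, and the other factor is handled in the same way.

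*Reducing the number of factors.* We use the following consequence of the small-error search theorem of Buhrman *et al.* [5] and of [2]. For $\Lambda\ge1$, the product of at most $n$ variables in $\{0,1\}$ is within $e^{-\Lambda}$ of a multilinear polynomial of degree $O(\sqrt{n\Lambda})$. By multilinearity, the same bound holds for variables in $[0,1]$.

Apply this to $\prod_{a\notin I}\Phi(u-z_a)$, with $\Lambda$ a sufficiently large multiple of $s_0L$. Put $d=\lceil\sqrt{ns_0L}\rceil\ge s_0$. The approximating polynomial has degree $O(d)$. By Möbius inversion, its coefficients have absolute sum $e^{O(dL)}$.

It remains to approximate, within $e^{-C_2dL}$ for a large absolute constant $C_2$, a product of $O(d)$ factors of the form $\varphi(u-z_a)$ or $\Phi(u-z_a)$. Here

$$z_a=3\sum_l2^{-l}\zeta^l_a,\qquad \zeta^l_a=(Z^lq)_a\in[-1,1].$$

*Approximating a short product.* Both $\Phi$ and $\varphi$ are entire. On the strip $|\operatorname{Im}z|\le\tau$ we have $\operatorname{Re}e^{-z/\tau}\ge|e^{-z/\tau}|\cos1$. Hence $|\Phi|\le1$ and $|\varphi|\le1/\tau$ there.

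Put $\theta=\tau/(6(\ell+1))$. Let $\zeta^l_a$ range over the Bernstein ellipse with foci $\pm1$ and semiaxis sum $\exp(\theta2^l)$. Since $\theta2^l\le1$,

$$|\operatorname{Im}z_a|\le3\sum_l2^{-l}\sinh(\theta2^l)\le\tau .$$

The product is thus bounded by $B_0=e^{O(dL)}$ on these ellipses, and it depends on $\nu=O(dL)$ of the variables $\zeta^l_a$.

Expand it in products of Chebyshev polynomials. By Cauchy's estimate in each variable, the coefficient with multi-index $(j_{al})$ has absolute value at most $2^\nu B_0\exp(-\theta\sum_{a,l}2^lj_{al})$. The terms with $\sum_{a,l}2^lj_{al}>d'$ therefore contribute at most

$$B_0\,e^{-\theta d'/2}\Big(\frac2{1-e^{-\theta/2}}\Big)^\nu\le e^{-\theta d'/2+O(dL^2)}.$$

This is small enough for some

$$d'=O(dL^2/\theta)=O(\epsilon^{-1}\sqrt{n\kappa}\,L^{13/2}).$$

Each $\zeta^l_a$ is linear in $Z^l$, so the truncated expansion has weighted degree at most $d'$ in $Z$.

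Substitute these approximations in (9). Their coefficients are continuous in $p,q,u,u'$, so integration yields a polynomial in $Z$ of the stated weighted degree. ■

### C. Analysis of the recursive estimator

*Theorem 4.1:* For every $H$ there is a constant $C_H$ with the following property. For all $n\ge2$ and $0<\epsilon\le1$, some estimator has bias at most $\epsilon$ on every game of horizon $H$ and makes at most

$$C_H\,\epsilon^{-1}(n\kappa)^{H/2}\ln^{7H}(en/\epsilon)$$

calls.

*Proof:* Say that a function $U$ of the game and the state has *cost* at most $N$ if it is the expectation of an $N$-call estimator whose output is bounded uniformly over games and states. Costs obey three rules.

- A product costs at most the sum of the costs of its factors: multiply independent runs.
- A finite linear combination costs at most the largest cost of a term: choose a term at random and rescale its estimate.
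- The function $x\mapsto E_w[R(x,a,b,w)+U(f(x,a,b,w))]$ costs at most one more than $U$.

We show by induction on $i\le H$ that, for every $\epsilon$, the function $V_i$ is uniformly within $\epsilon$ of a function of cost at most $C_i\epsilon^{-1}(\sqrt{n\kappa}\,L^7)^i$. For $i=0$, take the zero function.

Assume the claim for $i$. For $0\le l\le\ell$, let $U^l$ approximate $V_i$ within $2^{-l}$, and put

$$M^l_{ab}(x)=E_w\big[R(x,a,b,w)+U^l(f(x,a,b,w))\big].$$

Define $Z^0=M^0/3$ and $Z^l=2^l(M^l-M^{l-1})/3$ for $l\ge1$. These matrices have entries in $[-1,1]$, and $M(Z)=M^\ell$. Since $2^{-l}\ge\epsilon/4$, each entry of $Z^l$ has cost $O(2^l(\sqrt{n\kappa}\,L^7)^i)$, with $\kappa$ and $L$ evaluated at $\epsilon$.

Apply the polynomial of Lemma 4.2 to $Z$. By the first two rules, the result has cost $O(\epsilon^{-1}(\sqrt{n\kappa}\,L^7)^{i+1})$. It is within $\epsilon/2$ of $\operatorname{val}M^\ell$, which is within $2^{-\ell}\le\epsilon/2$ of $V_{i+1}$. ■

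We remark that in an MDP, $R$ and $f$ do not depend on $b$, so the matrices $M^l$ have identical columns. Then $\Delta_{I,I'}=0$ for $|I|\ge2$, and the argument works with $s_0=1$. Theorem 4.1 therefore holds for MDPs with $\kappa$ replaced by 1.

*Corollary 4.1:* Fix $H$ and $a>H/2$, and let $N=\lfloor n^a\rfloor$. As $n\to\infty$, the least worst-case bias of an $N$-call estimator is given by (3), up to a factor $n^{o(1)}$. If $a<H+1/2$, the same is true for the class of deterministic games.

*Proof:* Let $\epsilon=n^{-b}$ with $b>0$ fixed. Apply Theorem 3.1 with $J$ large enough for (2), and apply Theorem 4.1. The least number of calls is $n^{g(b)+o(1)}$, where

$$g(b)=b+H\min\{1/2+b,\,1\}.$$

For $b\le1/2$ we may take $J=1$. The function $g$ is continuous and strictly increasing, and inverting it gives (3). ■

Several ingredients of this section have earlier sources. Integrating over equilibria by a change of variables is the Kac–Rice method, which McLennan and Berg [14] use for random bimatrix games. The sparse approximation $\tilde q$ is due to Althöfer [12] and to Lipton and Young [13]. Sherstov [18] builds approximating polynomials from large linear combinations of conjunctions, each approximated with very small error. The decomposition into levels $Z^l$ is that of multilevel Monte Carlo [9], which Syed and Wang [15] apply recursively to nested expectations.

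## V. CONCLUDING REMARKS

For fixed horizon and polynomial budgets, Corollary 4.1 gives the best exponent that a bias guarantee of the type in [6] can have. Three gaps remain. The lower bound loses a factor $\kappa^\delta$, which we do not know how to replace by logarithms. The bounds are not matched for $J$-scenario games when $\epsilon<(nJ)^{-1/2}$. We have also not treated horizons that grow with $n$.

RExp3MG returns a number in $[0,1]$, whereas the estimator of Section IV may have an enormous range. It would be useful to know how much variance is unavoidable at each level of bias between the two.
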